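# A SHORT PROOF OF CONSISTENCY AND ASYMPTOTIC NORMALITY FOR A SEQUENTIAL AGE REPLACEMENT POLICY

Claude

*Autonomous unpublished manuscript*

Running Heading: A short proof for age replacement

AMS Subject Classification: Primary 62L20; Secondary 60F05, 90B25.

Keywords and phrases: age replacement policy, stochastic approximation, Lindeberg's method, contraction method.

## ABSTRACT

Frees and Ruppert estimate the optimal replacement age of a failing unit by stochastic approximation with a kernel density estimator. They obtain strong consistency and asymptotic normality for a smooth lifetime distribution, a mean correction with a single zero, and suitable gains and bandwidths. Their proofs rest on theorems of Robbins and Siegmund and of Fabian. We prove both results directly, without those theorems or any central limit theorem. Normality follows from one recursive inequality for the distance to the limit law. Finite variance of the lifetime suffices, and the constants in the limit law are corrected.

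## §1 Introduction and Summary

A unit has lifetime distribution $F$, density $f$ and survival function $S=1-F$. It is replaced at cost $C_1$ if it fails before age $t$, and at cost $C_2$ if it reaches that age, where $C_1>C_2>0$. With independent lifetimes, the long-run cost per unit time is

$$(1.1)\qquad R(t)=\{C_1F(t)+C_2S(t)\}\Big/\int_0^tS(u)\,du .$$

The problem is to learn the minimizer $\phi^*$ of $R$ while the policy is in use and $F$ is unknown.

Bather (1977) gave a strongly consistent sequential estimator. Frees and Ruppert (1985), cited below as FR, gave one of stochastic approximation type. Their main result is that it is strongly consistent and asymptotically normal (their Theorems 3.1 and 3.2). For consistency they invoke the almost supermartingale theorem of Robbins and Siegmund (1971). For normality they verify the hypotheses of Theorem 2.2 of Fabian (1968).

Much of the work lies inside Fabian's theorem. Its scalar proof, as written out by Renlund (2011), uses Egorov's theorem and four separate recursions. These find the variance in the Gaussian case, compare characteristic functions for a linear process, bound the second moment of that process, and compare it in $L^1$ with the nonlinear one. The recent quantitative results of Haque et al. (2026) and Kong and Srikant (2026) also pass through a linear process and estimate the residual separately.

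The present proof replaces those four recursions by one. We measure the distance to the limit law with smooth test functions that may grow linearly. This distance contracts at each step, and it also bounds the first absolute moment. The error caused by nonlinearity is therefore absorbed by the contraction, and no preliminary moment or tightness estimate is needed. Consistency comes from the same elementary inequality, applied along each sample path. Beyond calculus and basic integration theory, the only result quoted is that an $L^2$-bounded martingale converges almost surely.

The individual devices are known. The elementary inequality is a form of Chung's (1954) lemma. Treating a convergent noise series as a deterministic perturbation goes back to Blum (1954). Exchanging an increment for a normal one is the method of Lindeberg (1922) and Trotter (1959). Contraction in a metric defined by smooth functions is the contraction method; see Neininger and Rüschendorf (2004). Fabian's argument already modifies the coefficients on exceptional events and gains a contraction factor at each step. Our contribution is to combine these devices so that a single estimate suffices.

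The inequality is given in §2. The procedure, the assumptions and the theorems are stated in §3, together with the corrections to FR. The proofs are in §4.

## §2 A preliminary inequality

**Lemma 2.1**

Let $d_n\ge0$ and $\delta\ge0$. Suppose that, for all large $n$, $0\le w_n\le1$ and

$$d_{n+1}\le(1-w_n)d_n+w_n\delta .$$

Then $\{d_n\}$ is bounded. If $\sum w_n=\infty$, then $\limsup d_n\le\delta$.

*Proof:* For large $n$, $(d_{n+1}-\delta)^+\le(1-w_n)(d_n-\delta)^+\le e^{-w_n}(d_n-\delta)^+$. Iterate. □

## §3 The procedure and its asymptotic properties

Let $g:\mathbf R\to[0,\infty)$ be a known increasing change of scale, with $g(\phi)=\phi^*$. Put $D=C_1-C_2$ and $G=F\circ g$. The derivative of $R$ is a positive multiple of

$$M(t)=Df(t)\int_0^tS(u)\,du-S(t)\{C_2+DF(t)\}.$$

On the new scale the relevant function is

$$(3.1)\qquad h(x)=g'(x)M(g(x))=DG'(x)\int_0^{g(x)}S(u)\,du-g'(x)\{1-G(x)\}\{C_2+DG(x)\}.$$

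As in FR (the paragraph following their (3.1)), $\phi$ is taken throughout to be the only zero of $h$.

Fix an integer $r\ge1$. Let $k$ be a bounded Borel function vanishing outside $[-1,1)$, with $\int k=1$ and $\int y^jk(y)\,dy=0$ for $0<j<r$. Let $X_{in}$, $i=1,2$, $n\ge1$, be independent lifetimes with distribution $F$, independent of the starting value $\phi_1$. At stage $n$ one observes

$$Z_{in}=\min\{X_{in},\,g(\phi_n+c_n)\},\qquad i=1,2.$$

The gain $a_n$ and bandwidth $c_n$ are positive and may be random. They are measurable with respect to $\mathcal F_n=\sigma(\phi_1,Z_{ij}:i=1,2,\ j<n)$.

Write $\phi_n^*=g(\phi_n)$ and $K_n=c_n^{-1}k\{(g^{-1}(Z_{1n})-\phi_n)/c_n\}$, with $K_n=0$ if $Z_{1n}$ is outside the range of $g$. The procedure of FR is

$$(3.2)\qquad Y_n=DK_n\min(Z_{2n},\phi_n^*)-g'(\phi_n)\,I(Z_{1n}\ge\phi_n^*)\{C_2+D\,I(Z_{2n}<\phi_n^*)\},$$

$$(3.3)\qquad \phi_{n+1}=\phi_n-a_nY_n .$$

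The assumptions carry the labels that they have in FR.

A1. $F$ is an absolutely continuous distribution on $[0,\infty)$ with finite variance.

A2. $g$ is strictly increasing and has bounded derivatives of orders $1,\dots,r+1$.

A3. $(x-\phi)M(g(x))>0$ for $x\ne\phi$.

A4. $G'$ and $G^{(r+1)}$ exist and are bounded on $\mathbf R$, and are continuous near $\phi$.

A5. Almost surely, $c_n\to0$, $\sum a_n=\infty$, $\sum a_nc_n^r<\infty$ and $\sum a_n^2/c_n<\infty$.

A7. With $\gamma=1/(2r+1)$ and constants $A,C>0$, $na_n\to A$ and $n^\gamma c_n\to C$ almost surely. Also $2\Gamma>1-\gamma$, where $\Gamma=Ag'(\phi)^2M'(\phi^*)=Ah'(\phi)$.

*Remarks:* A7 implies A5. We do not need FR's assumption A6, a lifetime moment of order greater than 2, or their condition $E\phi_1^2<\infty$.

The convention $k(1)=0$ changes no integral of $k$. It says that a censored unit is not counted as a failure in $K_n$. FR use it tacitly in their Lemma 5.2.

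FR's requirement that $h$ have no other zero cannot be dropped. Suppose that all derivatives of $g$ vanish at some $x_0\ne\phi$, that $f$ is bounded, and that $\phi_1=x_0$ and $c_n=Cn^{-\gamma}$. Then (3.3) stays at $x_0$ until some $X_{1n}$ falls in $[g(x_0-c_n),g(x_0+c_n)]$. For small $C$ the probabilities of these events sum to less than one.

The limit law involves the constants

$$b=\frac{D\,G^{(r+1)}(\phi)}{r!}\int y^rk(y)\,dy\int_0^{\phi^*}S(u)\,du,\qquad v=2D^2G'(\phi)\int k^2(y)\,dy\int_0^{\phi^*}uS(u)\,du .$$

**Theorem 3.1**

In the setting above, under A1–A5, $\phi_n\to\phi$ and $\phi_n^*\to\phi^*$ almost surely.

**Theorem 3.2**

In the setting above, under A1–A4 and A7,

$$(3.4)\qquad n^{(1-\gamma)/2}(\phi_n-\phi)\to_DN(\mu_1,\sigma_1^2),$$

where

$$\mu_1=-\frac{2AC^rb}{2\Gamma-1+\gamma},\qquad \sigma_1^2=\frac{A^2C^{-1}v}{2\Gamma-1+\gamma}.$$

**Corollary 3.3**

Under the same assumptions, $n^{(1-\gamma)/2}(\phi_n^*-\phi^*)\to_DN\big(g'(\phi)\mu_1,\ g'(\phi)^2\sigma_1^2\big)$.

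The mean in (3.4) is $-2$ times the one printed in FR's manuscript, and the variance is twice the printed one. The differences come from three slips there:

1. The bias enters their (5.15) with the wrong sign.
2. The mean $T'/(\Gamma-\beta/2)$ in their Theorem 5.3 equals $2T'/(2\Gamma-1+\gamma)$, and the factor 2 is lost.
3. The display after their (5.19) has an extra factor $1/2$.

Their special case (3.8)–(3.9), in which $g^{(i)}(\phi)=0$ for $2\le i\le r+1$, should accordingly be recomputed from Corollary 3.3. One substitutes $G'(\phi)=g'(\phi)f(\phi^*)$ and $G^{(r+1)}(\phi)=g'(\phi)^{r+1}f^{(r)}(\phi^*)$.

## §4 Appendix

Write $E_n$ for conditional expectation given $\mathcal F_n$. Conditional moments need only be finite almost surely. Limits and order symbols for random variables hold almost surely, and the implied constants may depend on the sample path. We first compute the moments of one step.

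**Lemma 4.1**

Assume A1, A2, A4 and $c_n\to0$. Define $b_n$ and $V_n$ by

$$E_nY_n=h(\phi_n)+c_n^rb_n,\qquad V_n=Y_n-E_nY_n .$$

Then $b_n=O(1)$ and $c_nE_nV_n^2=O(1)$. If also $\phi_n\to\phi$, then

$$b_n\to b,\qquad c_nE_nV_n^2\to v,\qquad c_n^2E_n|V_n|^3=O(1).$$

*Proof:* Since $k(1)=0$ and $\phi_n^*<g(\phi_n+c_n)$, replacing $Z_{in}$ by $X_{in}$ does not change $K_n$ or $Y_n$. Thus $K_n$ and $L_n=\min(X_{2n},\phi_n^*)$ are conditionally independent. For $j=1,2,3$, a change of variables gives

$$(4.1)\qquad E_n(K_nL_n)^j=c_n^{1-j}\int k^j(y)\,G'(\phi_n+c_ny)\,dy\ \int_0^{\phi_n^*}ju^{j-1}S(u)\,du .$$

The same holds with $|K_n|$ and $|k|$. The last integral is bounded for $j\le2$ by A1, and for $j=3$ whenever $\{\phi_n\}$ is bounded.

For $j=1$, Taylor's formula and the moment conditions on $k$ turn the first integral into

$$G'(\phi_n)+\frac{c_n^r}{r!}\int y^rk(y)\,G^{(r+1)}(\theta_{n,y})\,dy,\qquad|\theta_{n,y}-\phi_n|\le c_n .$$

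The second term of (3.2) has conditional mean equal to the second term of (3.1) at $\phi_n$. The claims about $b_n$ now follow from A4.

That second term and $E_nY_n$ are bounded by constants, hence so is $V_n-DK_nL_n$. By Minkowski's inequality and $c_n\to0$, it suffices to prove the claims about $V_n$ with $DK_nL_n$ in its place. They are then read off from (4.1) with $j=2,3$. □

**Proof of Theorem 3.1**

By Lemma 4.1 and A5, $\sum a_nc_n^r|b_n|$ and $\sum a_n^2E_nV_n^2$ are finite. Stopped just before the latter sum exceeds any fixed level, $\sum a_nV_n$ is an $L^2$-bounded martingale. Hence $\sum a_nV_n$ converges almost surely, and

$$e_n=\sum_{j\ge n}a_j\{Y_j-h(\phi_j)\}\to0 .$$

Fix a sample path on which this and A5 hold.

By (3.1), $h$ is bounded and differentiable. So $h(x)=(x-\phi)H(x)$, where $H$ is bounded and continuous, $H(\phi)=h'(\phi)$, and $H\ge0$ by A3. Put $w_n=a_nH(\phi_n)$, which tends to zero by A5, and $y_n=\phi_n-\phi-e_n$. Then (3.3) becomes

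$$(4.2)\qquad y_{n+1}=(1-w_n)y_n-w_ne_n .$$

Lemma 2.1 therefore applies to $|y_n|$ for every $\delta>0$.

If $\sum w_n=\infty$, it gives $y_n\to0$, so $\phi_n\to\phi$. If $\sum w_n<\infty$, it shows that $\{y_n\}$ is bounded, so the increments in (4.2) are summable and $\phi_n$ has a finite limit $x$. Since $\sum a_n=\infty$ and $\sum a_nH(\phi_n)<\infty$, we have $H(x)=0$. Thus $h(x)=0$ and $x=\phi$. In both cases $\phi_n^*\to\phi^*$ by continuity of $g$. □

The normal limit comes from the next result, a scalar variant of Fabian's theorem, which we prove in full.

**Theorem 4.2**

Let

$$(4.3)\qquad U_{n+1}=(1-\lambda_n/n)U_n+\beta_n/n+\xi_n/\sqrt n,$$

where $\lambda_n$ and $\beta_n$ are $\mathcal F_n$-measurable, $\xi_n$ is $\mathcal F_{n+1}$-measurable, and $E_n\xi_n=0$. Suppose that, for constants $\lambda>0$, $\beta$ and $s^2$,

$$\lambda_n\to\lambda,\qquad\beta_n\to\beta,\qquad E_n\xi_n^2\to s^2,\qquad n^{-1/2}E_n|\xi_n|^3\to0 .$$

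Then $U_n\to_DN\big(\beta/\lambda,\ s^2/(2\lambda)\big)$.

*Proof:* Subtracting $\beta/\lambda$ from $U_n$ changes $\beta_n$ to $\beta_n-\lambda_n\beta/\lambda$, so we may take $\beta=0$. Fix $\epsilon\in(0,\lambda)$. Let $I_n$ be the $\mathcal F_n$-measurable indicator that $|\lambda_n-\lambda|$, $|\beta_n|$, $|E_n\xi_n^2-s^2|$ and $n^{-1/2}E_n|\xi_n|^3$ are all at most $\epsilon$. Starting from $W_m=0$ at an integer $m>\lambda$, set $W_{n+1}=q_nW_n+\eta_n+\Delta_n$, where

$$q_n=1-\lambda/n,\qquad\eta_n=I_n\xi_n/\sqrt n,\qquad\Delta_n=I_n\{(\lambda-\lambda_n)W_n+\beta_n\}/n .$$

Eventually $I_n=1$, and then $U_{n+1}-W_{n+1}=(1-\lambda_n/n)(U_n-W_n)$. By Lemma 2.1, $U_n-W_n\to0$.

Let $Q$ have the law $N(0,s^2/(2\lambda))$. Let $\Psi$ be the class of $C^3$ functions whose first three derivatives are bounded by 1 in absolute value, and put

$$d_n=\sup_{\psi\in\Psi}|E\psi(W_n)-E\psi(Q)| .$$

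This is finite because $W_n$ is integrable. The function $\log\cosh x$ belongs to $\Psi$ and lies between $|x|-1$ and $|x|$, so

$$(4.4)\qquad E|W_n|\le d_n+E|Q|+1 .$$

Let $\zeta_n$ be centered normal with variance $(1-q_n^2)EQ^2$, independent of everything else. Then $q_nQ+\zeta_n$ has the law of $Q$, and $nE\zeta_n^2\to s^2$. For $\psi\in\Psi$ and fixed $z$, the function $x\mapsto\psi(q_nx+z)/q_n$ is again in $\Psi$. Conditioning on $\zeta_n$ therefore gives

$$(4.5)\qquad|E\psi(q_nW_n+\zeta_n)-E\psi(Q)|\le q_nd_n .$$

Next compare $W_{n+1}$ with $q_nW_n+\zeta_n$. Remove $\Delta_n$ using $|\psi'|\le1$, and expand $\psi$ to second order about the $\mathcal F_n$-measurable point $q_nW_n$. The linear terms have mean zero, so

$$(4.6)\qquad|E\psi(W_{n+1})-E\psi(q_nW_n+\zeta_n)|\le E|\Delta_n|+\tfrac12E\big|E_n\eta_n^2-E\zeta_n^2\big|+\tfrac16E\big(|\eta_n|^3+|\zeta_n|^3\big).$$

By the definition of $I_n$, and since $P(I_n=0)\to0$, the three terms on the right are at most $\epsilon(E|W_n|+1)/n$, $\{\epsilon/2+o(1)\}/n$ and $\{\epsilon/6+o(1)\}/n$. None of these bounds depends on $\psi$. Adding (4.5) and (4.6) and using (4.4), we obtain for all large $n$

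$$(4.7)\qquad d_{n+1}\le\Big(1-\frac{\lambda-\epsilon}{n}\Big)d_n+\frac{\epsilon\,(E|Q|+3)}{n}.$$

Apply Lemma 2.1 to (4.7). Since $U_n-W_n\to0$, every bounded $\psi\in\Psi$ satisfies

$$\limsup|E\psi(U_n)-E\psi(Q)|\le\limsup d_n\le\epsilon\,(E|Q|+3)/(\lambda-\epsilon).$$

The left side does not involve $\epsilon$, so it is zero. Multiples of such $\psi$ approximate the indicator of any half-line from above and from below. Hence $U_n\to_DQ$. □

**Proof of Theorem 3.2 and Corollary 3.3**

By Theorem 3.1, $\phi_n\to\phi$, so all of Lemma 4.1 applies. With $H$ as above, (3.3) reads

$$\phi_{n+1}-\phi=\{1-a_nH(\phi_n)\}(\phi_n-\phi)-a_nc_n^rb_n-a_nV_n .$$

Put $\rho=r\gamma=(1-\gamma)/2$ and multiply by $(n+1)^\rho$. This gives (4.3) for $U_n=n^\rho(\phi_n-\phi)$, with

$$\lambda_n=n\big[1-(1+1/n)^\rho\{1-a_nH(\phi_n)\}\big]\to\Gamma-\rho>0,$$

$$\beta_n=-n(n+1)^\rho a_nc_n^rb_n\to-AC^rb,$$

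$$\xi_n=-n^{1/2}(n+1)^\rho a_nV_n .$$

The coefficient of $V_n$ is $\mathcal F_n$-measurable and asymptotic to $-An^{-\gamma/2}$. By Lemma 4.1, $E_n\xi_n^2\to A^2v/C$ and $E_n|\xi_n|^3=O(n^{\gamma/2})=o(n^{1/2})$. Theorem 4.2 now yields (3.4), because $2(\Gamma-\rho)=2\Gamma-1+\gamma$.

The corollary follows from $\phi_n^*-\phi^*=\{g'(\phi)+o(1)\}(\phi_n-\phi)$. □

## REFERENCES

Bather, J. A. (1977). On the sequential construction of an optimal age replacement policy. *Bull. Int. Statist. Inst.* 47, 253–266.

Blum, J. R. (1954). Approximation methods which converge with probability one. *Ann. Math. Statist.* 25, 382–386.

Chung, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.* 25, 463–483.

Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39, 1327–1332.

Frees, E. W. and Ruppert, D. (1985). Sequential nonparametric age replacement policies. *Ann. Statist.* 13, 650–662. (All numbering and corrections above refer to the University of North Carolina manuscript. The journal version was not consulted.)

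Haque, S. U., Wang, Z., Zhang, Z. and Maguluri, S. T. (2026). How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.

Kong, S. T. and Srikant, R. (2026). Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* 15, 211–225.

Neininger, R. and Rüschendorf, L. (2004). A general limit theorem for recursive algorithms and combinatorial structures. *Ann. Appl. Probab.* 14, 378–418.

Renlund, H. (2011). Limit theorems for stochastic approximation algorithms. arXiv:1102.4741.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for nonnegative almost supermartingales and some applications. In *Optimizing Methods in Statistics* (J. S. Rustagi, ed.), 233–257. Academic Press, New York.

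Trotter, H. F. (1959). An elementary proof of the central limit theorem. *Arch. Math.* 10, 226–234.
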